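# Selective Response for GenAI: Faster Additive Approximation and a Sharp Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative AI (GenAI) platform can raise its long-run revenue by leaving some queries to a human forum, whose content it later trains on. Taitler and Ben-Porat gave an additive approximation algorithm for planning such selective responses over $T$ rounds. It assumes $\beta L_a\le4$, where $\beta$ is the users' sensitivity and $L_a$ is the Lipschitz constant of the accuracy function. For a fixed error per round, its running-time bound is at least cubic in $T$.

We improve both the running time and the assumption. For a finite set of response levels, a fixed error per round and any fixed $\beta L_a<8$, we obtain time linear in $T$. At $\beta L_a=8$ the scheme remains fully polynomial. The constant $8$ is sharp: above it, some constant total additive error is NP-hard to achieve and requires exponentially many evaluations of the accuracy function. For continuous response levels, we give a linear-time additive scheme that needs only monotone accuracy. We also approximate the continuous optimum under a welfare constraint in polynomial time, with a small additive violation of the constraint. Throughout, revenue is monotone and Lipschitz, and running times count arithmetic operations and function evaluations.

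## 1 Introduction

"Do not eat your seed corn" is sound advice for a GenAI platform. A question that the platform answers earns revenue today. A question that goes to a forum such as Stack Overflow produces data that improves tomorrow's answers. Taitler and Ben-Porat [10] formalized this tradeoff and showed that *selective response*, answering only some queries, can benefit both the platform and its users. How hard is it to decide how much to answer?

Their main algorithmic result [10, Theorem 4.4] concerns a finite set $A$ of response levels. It achieves additive error $\varepsilon L_rT^2$ in time $O(T^2|A|/\varepsilon)$, where $L_r$ is the Lipschitz constant of the revenue function. Revenue varies by at most $L_rT$ across strategies, so this guarantee is informative only when $\varepsilon<1/T$.

The result also assumes $\beta L_a\le4$. This excludes natural instances, including the simulations in [10] with $\beta L_a=20$. Two technical questions are left open there: whether the assumption can be relaxed, and whether the welfare-constrained problem can be approximated against continuous strategies.

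**Our contribution.** We strengthen the theorem and answer both questions. Let $G=\sum_{t=1}^T\gamma^{t-1}\le T$ be the horizon discounted at rate $\gamma$. We measure error as $\varepsilon L_rG$, so that $\varepsilon L_r$ is the error per discounted round.

**Theorem 1.1** (Informal statement of Theorem 3.1). *Let $A$ be finite and let $\beta L_a$ be at most a constant smaller than $8$. The best strategy in $A^T$ can be approximated within $\varepsilon L_rG$ in time $O\big(\frac{T|A|}{\varepsilon}\min\{T,\frac1\varepsilon\}\big)$. For all $\beta L_a\le8$, time $O(T^3|A|/\varepsilon)$ suffices.*

No fully polynomial scheme extends beyond this range.

**Theorem 1.2** (Informal statement of Theorem 4.1). *For every $\Lambda>8$, some constant additive error is NP-hard to achieve on instances with $A=\{0,1\}$, $\gamma=L_r=1$ and $\beta L_a\le\Lambda$. It also requires $2^{\Omega(T)}$ evaluations of a black-box accuracy function.*

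This obstacle disappears when every response level is available.

**Theorem 1.3** (Informal statement of Theorem 5.2). *For any non-decreasing accuracy function and any $\gamma\in(0,1]$, the best strategy in $[0,1]^T$ can be approximated within $\varepsilon L_rG$ in time $O\big(\varepsilon^{-3}\log^2\frac2\varepsilon+T\log\frac{\beta+2}{\varepsilon}\big)$.*

Theorem 5.5 treats the welfare-constrained continuous problem under the same conditions. It runs in polynomial time and violates the constraint by at most $\varepsilon T$.

The table compares running-time bounds at the common error $\varepsilon L_rG$, omitting constants and logarithms.

| Response levels | Bound obtained from [10] | This paper |
|---|---|---|
| Finite, $\beta L_a\le4$ | $\lvert A\rvert T^4/(\varepsilon G)\ge\lvert A\rvert T^3/\varepsilon$ | $\lvert A\rvert\min\{T^2/\varepsilon,\ T/\varepsilon^2\}$ |
| Finite, fixed $\beta L_a\in(4,8)$ | none | $\lvert A\rvert\min\{T^2/\varepsilon,\ T/\varepsilon^2\}$ |
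| Finite, $\beta L_a=8$ | none | $\lvert A\rvert T^3/\varepsilon$ |
| Finite, $\beta L_a>8$ allowed | none | no $\mathrm{poly}(T,1/\varepsilon)$ scheme |
| Continuous | at least $(\beta+1)T^4/\varepsilon^2$, for $\beta L_a\le4$ and $\gamma<1$ | $T+\min\{G,1/\varepsilon\}/\varepsilon^2$, with neither restriction |

### 1.1 Related Work

The closest work is that of Taitler and Ben-Porat [10]. We take from it the model, the idea of discretizing the data, and the observation that non-expansive dynamics control rounding errors. We know of no later improvement of its algorithmic guarantees. Other models of the GenAI–forum relationship study retraining decisions [9] and the forwarding of questions to a strategic forum [5].

Our work also relates to approximation schemes for dynamic programs. Woeginger [11] and Halman et al. [6] give general frameworks that yield multiplicative guarantees under conditions such as monotonicity or convexity. They approximate each stage to a precision tied to the number of stages. Our guarantees are additive, as in [10], and our finite-action dynamics need not be monotone when $\beta L_a>4$.

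Finally, we use several known tools. Replacing a bound on path length by a price per step is a standard Lagrangian device, usually justified by concavity; see [3, Section 4]. Lemma 3.3 is an exact identity of this kind that follows from monotonicity instead. We also use linear-time concave convolution [2, 3] and a sequential form of pipage rounding [1]. Rounding a relaxed control while bounding its prefix sums is familiar from mixed-integer optimal control [8].

## 2 Model

We use the model of [10]. An instance consists of a horizon $T$ and a tuple $\langle a,\gamma,r,\beta,w^s\rangle$.

**GenAI.** A strategy is a vector $\mathbf x\in[0,1]^T$, where $x_t$ is the fraction of incoming queries answered in round $t$. With $D$ units of data, GenAI has accuracy $a(D)$, where $a:[0,T]\to[0,1]$ is non-decreasing.

**Users and Forum.** Forum offers utility $w^s\in[0,1]$, and users choose a platform by a softmax with sensitivity $\beta>0$. Let $\sigma(y)=1/(1+e^{-y})$. At data $D$ and response level $x$, the proportion of users answered by GenAI is
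$$Q(D,x)=x\,\sigma\big(\beta(x\,a(D)-w^s)\big).$$

**Data Accumulation.** All other users post on Forum. Thus $D_1(\mathbf x)=0$ and
$$p_t(\mathbf x)=Q(D_t(\mathbf x),x_t),\qquad D_{t+1}(\mathbf x)=D_t(\mathbf x)+1-p_t(\mathbf x).$$

**Revenue and User Welfare.** The function $r:[0,1]\to\mathbb R_{\ge0}$ is non-decreasing and $L_r$-Lipschitz, and $\gamma\in(0,1]$. Revenue and welfare are
$$U(\mathbf x)=\sum_{t=1}^T\gamma^{t-1}r(p_t),\qquad W(\mathbf x)=Tw^s+\sum_{t=1}^Tp_t\big(a(D_t)-w^s\big).$$
Using weights $\gamma^t$ would only rescale revenue. Welfare is defined as in the revised version of [10].

**Assumptions and Useful Notations.** Our algorithms use unit-cost real arithmetic, including floors, and unit-cost evaluations of $a$, $r$ and elementary functions. In [10], $a$ is also differentiable with $a'>0$. Our algorithms do not need this property, and our hard instances have it.

We write $P(D)=Q(D,1)$, $G=\sum_{t=1}^T\gamma^{t-1}$ and $\lfloor y\rfloor_\delta=\delta\lfloor y/\delta\rfloor$. Throughout, $\varepsilon\in(0,1]$.

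The function $Q$ takes values in $[0,1)$ and is non-decreasing in both arguments. Since $\sigma'\le1/4$, it is $(1+\beta/4)$-Lipschitz in $x$. If $a$ is $L_a$-Lipschitz, then $Q$ is $(\beta L_a/4)$-Lipschitz in $D$.

## 3 Revenue Maximization with Finitely Many Response Levels

In this section, $A\subset[0,1]$ is finite and nonempty, $\bar x=\max A$, and $\beta L_a\le8$. Define
$$\chi=\begin{cases}2&\text{if }\beta L_a\le4,\\ \min\Big\{2T,\ \dfrac{8}{8-\beta L_a}\Big\}&\text{if }4<\beta L_a\le8,\end{cases}$$
where $8/0=\infty$. Set $N=\lceil2\chi/\varepsilon\rceil$ and $\delta=1/N$.

**Overview of the LSR algorithm.** LSR (Level-based Selective Response) exactly solves the *rounded model*, in which $Q$ is replaced by $\tilde Q=\lfloor Q\rfloor_\delta$. Denote revenue in that model by $\tilde U$. In rounds $1,\dots,T$, its data lie on the grid $\Gamma=\delta\mathbb Z\cap[0,T-1]$.

If $T\le N$, LSR uses backward induction on pairs of a round and a grid point. Otherwise, it removes the round from the state as follows.

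Call $j\in\{0,\dots,N-1\}$ a *level* if $\tilde Q(T-1,\bar x)\ge j\delta$. For each level, let
$$\lambda_j=r(j\delta),\qquad\theta_j=\min\{d\in\Gamma:\tilde Q(d,\bar x)\ge j\delta\}.$$
Set $C_j(d)=0$ for $d\ge\theta_j$. For grid points $d<\theta_j$, compute
$$C_j(d)=\min_{x\in A}\Big[\lambda_j-r(\tilde Q(d,x))+\gamma\,C_j\big(d+1-\tilde Q(d,x)\big)\Big].\tag{1}$$
The recursion is acyclic because $\tilde Q\le1-\delta$.

LSR chooses a level maximizing $\lambda_jG-C_j(0)$. It follows the minimizers in (1) until the rounded data reach $\theta_j$ or the horizon ends. It plays $\bar x$ in all remaining rounds.

**Theorem 3.1.** *Suppose $\beta L_a\le8$. LSR outputs $\mathbf x\in A^T$ with*
$$U(\mathbf x)\ge\max_{\mathbf x'\in A^T}U(\mathbf x')-\varepsilon L_rG$$
*in time $O\big(|A|\,T\,\frac\chi\varepsilon\min\{T,\frac\chi\varepsilon\}\big)$.*

**Proof sketch of Theorem 3.1.** The analysis in [10] charges each rounding error to every later round. When $\beta L_a<8$, however, a data error shrinks whenever it affects the user proportion. The charges therefore telescope, which gives the first lemma.

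**Lemma 3.2.** *Suppose $\beta L_a\le8$ and fix a strategy $\mathbf x$. Let $d_1=0$ and $d_{t+1}=d_t+1-\tilde p_t$, where $\tilde p_t\in[0,1]$ and $|\tilde p_t-Q(d_t,x_t)|\le\delta$. Then*
$$\sum_{t=1}^T\gamma^{t-1}|\tilde p_t-p_t(\mathbf x)|\le\chi\delta G.$$

Next, we compare the revenue of each round with the best revenue available in the last round. Every shortfall is nonnegative, so the deadline can be dropped.

**Lemma 3.3.** *We have $\max_{\mathbf x\in A^T}\tilde U(\mathbf x)=\max_j\,[\lambda_jG-C_j(0)]$. The strategy constructed from a maximizing level attains this value.*

Together, the lemmas give the theorem. Full proofs appear in Appendix A.

## 4 The Impact of Sensitivity on Tractability

When $\beta L_a>8$, the map $D\mapsto D+1-P(D)$ can have slope below $-1$. A small lead in data then becomes a larger deficit one round later. We show that any amount of such expansion makes planning hard.

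**Theorem 4.1.** *For every $\Lambda>8$ there is $\eta>0$ with the following property. Consider instances with $\gamma=1$, $L_r=1$ and $\beta L_a\le\Lambda$, in which $a$ is continuously differentiable and $a'>0$. The task is to find $\mathbf x\in\{0,1\}^T$ with*
$$U(\mathbf x)\ge\max_{\mathbf x'\in\{0,1\}^T}U(\mathbf x')-\eta.$$

1. *The task is NP-hard when $T$ is given in unary and $a,r$ have explicit descriptions that can be evaluated to any number of bits in polynomial time.*
2. *If $a$ is a black box, then for infinitely many $T$, every randomized algorithm that succeeds with probability at least $1/2$ needs $2^{\Omega(T)}$ evaluations of $a$ in the worst case.*

**Proof sketch of Theorem 4.1.** The early rounds earn nothing, and the decisions in them subtract a subset sum from the data. One further round sends all these sums to the same data value, except for the target sum, which lands slightly higher. The remaining rounds amplify this exponentially small difference to a constant. Appendix B gives the full proof.

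Taking $\varepsilon=\eta/T$ and combining Theorems 3.1 and 4.1 identifies the threshold.

**Corollary 4.2.** *Consider all instances with finite $A$, black-box accuracy and $\beta L_a\le\Lambda$. An algorithm that outputs a strategy in $A^T$ within $\varepsilon L_rG$ of the best one, in time $\mathrm{poly}(T,|A|,1/\varepsilon)$, exists if and only if $\Lambda\le8$.*

## 5 Revenue Maximization with Continuous Response Levels

In this section, $a$ is any non-decreasing function, possibly discontinuous. Subsection 5.1 changes the decision variable. Subsection 5.2 maximizes revenue, and Subsection 5.3 adds a welfare constraint. Full proofs appear in Appendix C.

### 5.1 Planning User Proportions

For $\mathbf p\in[0,1]^T$, let $D_t(\mathbf p)=\sum_{s<t}(1-p_s)$. Call $\mathbf p$ a *plan* if $p_t\le P(D_t(\mathbf p))$ for every $t$. Define $U(\mathbf p)$ and $W(\mathbf p)$ by the formulas of Section 2. The proportions induced by a strategy form a plan with the same revenue and welfare.

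**Lemma 5.1.** *Let $\mathbf p$ be a plan.*

1. *If $0\le q_t\le p_t$ for all $t$, then $\mathbf q$ is a plan, and*
$$U(\mathbf q)\ge U(\mathbf p)-L_r\sum_t\gamma^{t-1}(p_t-q_t),\qquad W(\mathbf q)\ge W(\mathbf p)-\sum_t(p_t-q_t).$$
2. *For $\delta\in(0,1]$, a strategy $\mathbf x$ with $U(\mathbf x)\ge U(\mathbf p)-\delta L_rG$ and $W(\mathbf x)\ge W(\mathbf p)-\delta T$ can be computed in time $O(T\log\frac{\beta+2}\delta)$.*

### 5.2 Revenue Maximization

**Overview of the RSR algorithm.** RSR (Relaxed Selective Response) solves a relaxation and rounds its solution to a plan. The case $L_r=0$ is trivial. Otherwise, shift and scale $r$ so that $r(0)=0$ and $L_r=1$. Set
$$N=\lceil10/\varepsilon\rceil,\qquad\delta=1/N,\qquad k=\max\{1,\lfloor\delta G\rfloor\},\qquad b=\min\{N,\lfloor G\rfloor\}.$$
Let $H_0=\min\{T,\lceil\ln N/(1-\gamma)\rceil\}$, with $H_0=T$ if $\gamma=1$. Let $M=\lfloor H_0/k\rfloor$, and divide the first $H=Mk$ rounds into $M$ blocks of length $k$.

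A state is an integer $n\in[0,(M-1)N]$ and represents $k\delta n$ units of data. Its *cap* is
$$c(n)=\lfloor N\,P(k\delta n+k-1)\rfloor\le N-1.$$
The *pieces* of a cap $c$ are the integer intervals $\{sb,\dots,\min\{(s+1)b,c\}\}$ for $s=0,\dots,\lfloor c/b\rfloor$. For a piece $I$, let $R_I$ be the least concave function on $[\min I,\max I]$ with $R_I(i)\ge r(i\delta)$ for all $i\in I$.

The relaxation starts at $n_1=0$. In block $j$, it chooses a piece $I_j$ of $c(n_j)$ and an integer $i_j\in I_j$, and moves to $n_{j+1}=n_j+N-i_j$. Its value is
$$V=\max\sum_{j=1}^Mk\gamma^{(j-1)k}R_{I_j}(i_j).\tag{2}$$

**Theorem 5.2.** *For any non-decreasing $a$ and any $\gamma\in(0,1]$, RSR outputs $\mathbf x\in[0,1]^T$ with*
$$U(\mathbf x)\ge\sup_{\mathbf x'\in[0,1]^T}U(\mathbf x')-\varepsilon L_rG$$
*in time $O\big(\min\{G,\frac1\varepsilon\}\,\varepsilon^{-2}\log^2\frac2\varepsilon+T\log\frac{\beta+2}\varepsilon\big)$.*

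**Proof sketch of Theorem 5.2.** Each point on a concave envelope is a mixture of two true proportions. We choose between them while keeping all prefix sums nearly unchanged. A single reduction in early responses then supplies enough data to make every later round feasible.

**Lemma 5.3.** *Every plan has revenue at most $V+5\delta G$. Given an optimal solution of (2) and its envelopes, a plan with revenue at least $V-4\delta G$ can be computed in time $O(T+MN)$.*

As $G$ grows, the pieces widen and then the blocks lengthen. This keeps the relaxation small.

**Lemma 5.4.** *Problem (2) can be solved in time $O(\min\{G,N\}N^2\log^2N)$.*

Lemma 5.1 then converts the plan into a strategy.

### 5.3 Welfare-Constrained Revenue Maximization

Theorem 4.7 of [10] allows an additive violation of a welfare threshold. It requires finite $A$, $\gamma=1$ and $\beta L_a\le4$. Rounding a plan downward approximately preserves revenue and welfare together, which gives a continuous counterpart without these restrictions.

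**Theorem 5.5.** *Let $a$ be non-decreasing, let $\gamma\in(0,1]$, and suppose that some strategy has welfare at least $W_0$. In time $O(T^3/\varepsilon^3+T\log\frac{\beta+2}\varepsilon)$, one can compute $\mathbf x\in[0,1]^T$ such that*

1. *$U(\mathbf x)\ge U(\mathbf x')-\varepsilon L_rG$ for every $\mathbf x'\in[0,1]^T$ with $W(\mathbf x')\ge W_0$;*
2. *$W(\mathbf x)\ge W_0-\varepsilon T$.*

## 6 Discussion and Future Work

The role of user sensitivity depends on how finely GenAI controls its responses. With finitely many levels, fully polynomial additive approximation is possible exactly up to $\beta L_a=8$. With continuous levels, GenAI can offset a surplus of data by adjusting its response, and no bound on $\beta L_a$ is needed.

Several questions remain. First, linear dependence on $T$ is necessary to write down a strategy, but we do not know the best dependence on $\varepsilon$. Second, Theorem 4.1 concerns constant total error, and it does not rule out fast algorithms for constant error per round when $\beta L_a>8$. Third, our welfare-constrained algorithm is cubic in $T$, and a linear-time version would be of interest.

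## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

[2] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.

[3] K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. *ICALP*, 2019. arXiv:1802.06440.

[4] A. M. Andrew. Another efficient algorithm for convex hulls in two dimensions. *Information Processing Letters*, 1979.

[5] N. Fono, Y. Ziser and O. Ben-Porat. From competition to collaboration: Designing sustainable mechanisms between LLMs and online forums. arXiv:2602.04572, 2026.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4):1725–1796, 2014.

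[7] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[8] S. Sager, H. G. Bock and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 2012.

[9] B. Taitler and O. Ben-Porat. Braess's paradox of generative AI. arXiv:2409.05506, 2024.

[10] B. Taitler and O. Ben-Porat. Selective response strategies for GenAI. *ICML*, PMLR 267:58189–58226, 2025. arXiv:2502.00729.

[11] G. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 2000.

## A Proofs Omitted from Section 3

**Proof of Theorem 3.1.** By Lemma 3.2, every strategy satisfies $|U(\mathbf x)-\tilde U(\mathbf x)|\le\chi\delta L_rG$. LSR maximizes $\tilde U$ exactly, by backward induction or by Lemma 3.3. Its loss is therefore at most $2\chi\delta L_rG\le\varepsilon L_rG$.

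The grid has $O(TN)$ points, and one pass over it costs $O(TN|A|)$. Backward induction makes $T$ passes. The level-based computation makes $O(N)$ passes, including those that find the thresholds $\theta_j$. The total is $O(|A|TN\min\{T,N\})$. ∎

**Proof of Lemma 3.2.** Let $K=\beta L_a/4\le2$ and $e_t=d_t-D_t(\mathbf x)$. Since $Q$ is non-decreasing and $K$-Lipschitz in its first argument,
$$Q(d_t,x_t)-p_t(\mathbf x)=\kappa_te_t\qquad\text{for some }\kappa_t\in[0,K].$$
We also have $e_{t+1}=e_t-(\tilde p_t-p_t(\mathbf x))$. Hence
$$|\tilde p_t-p_t(\mathbf x)|\le\kappa_t|e_t|+\delta,\qquad|e_{t+1}|\le|1-\kappa_t|\,|e_t|+\delta.\tag{3}$$
Because $e_1=0$ and $|1-\kappa_t|\le1$, we get $|e_t|\le(t-1)\delta$. Thus $|\tilde p_t-p_t(\mathbf x)|\le2T\delta$, which proves the bound $2T\delta G$.

Now suppose $K<2$, and let $c=\max\{1,K/(2-K)\}$. Every $\kappa\in[0,K]$ satisfies $\kappa\le c(1-|1-\kappa|)$, since $1-|1-\kappa|=\min\{\kappa,2-\kappa\}$. By (3),
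$$\kappa_t|e_t|\le c\big(|e_t|-|e_{t+1}|+\delta\big).$$
Moreover,
$$\sum_{t=1}^T\gamma^{t-1}\big(|e_t|-|e_{t+1}|\big)=\sum_{t=2}^T(\gamma^{t-1}-\gamma^{t-2})|e_t|-\gamma^{T-1}|e_{T+1}|\le0.$$
The sum in the lemma is therefore at most $(c+1)\delta G$. Finally, $c+1=\max\{2,8/(8-\beta L_a)\}$. ∎

**Proof of Lemma 3.3.** Fix a level $j$. Consider an action sequence in the rounded model that starts at data $0$ and stops at the first round $\tau$ with $d_\tau\ge\theta_j$. We allow $\tau>T$. Define its cost as
$$\sum_{t<\tau}\gamma^{t-1}\big(\lambda_j-r(\tilde p_t)\big),\qquad\text{where }\tilde p_t=\tilde Q(d_t,x_t).$$
By (1), the minimum cost is $C_j(0)$. Every summand is nonnegative, since $d_t<\theta_j$ implies $\tilde p_t\le\tilde Q(d_t,\bar x)<j\delta$.

Follow a minimum-cost sequence, continue with $\bar x$, and truncate at round $T$. Data never decrease, so each round $t\ge\tau$ earns at least $\lambda_j$. Truncation removes only nonnegative cost terms. The resulting strategy thus has $\tilde U\ge\lambda_jG-C_j(0)$.

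Conversely, fix $\mathbf x\in A^T$, and define $j$ by $j\delta=\tilde Q(d_T,\bar x)$. Then $j$ is a level and $\theta_j\le d_T$, so the trajectory reaches $\theta_j$ at some round $\tau\le T$. Monotonicity gives $\tilde p_t\le j\delta$ for all $t\le T$. Therefore
$$\lambda_jG-\tilde U(\mathbf x)=\sum_{t\le T}\gamma^{t-1}\big(\lambda_j-r(\tilde p_t)\big)\ge\sum_{t<\tau}\gamma^{t-1}\big(\lambda_j-r(\tilde p_t)\big)\ge C_j(0).\qquad∎$$

**Remark on finite precision.** Backward induction and Lemma 3.2 work with any grid-valued $\tilde Q\in[0,1]$ within $\delta$ of $Q$. Evaluating $r$ within $\delta L_r$ adds only $O(\delta L_rG)$ to the loss. The scheme is thus also fully polynomial for $\beta L_a\le8$ in the bit model of Theorem 4.1(1).

## B Proofs Omitted from Section 4

**Proof of Theorem 4.1.** We construct an instance from positive integers $v_1\le\dots\le v_m$ and an integer target $v^*$ satisfying
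$$v_{j+1}\le2v_j,\qquad\sum_jv_j\le3v_m,\qquad1\le v^*\le v_m.\tag{4}$$

**Step 1: Parameters.** Fix a rational $\kappa\in(2,3)$ with $4\kappa<\Lambda$. Put $\rho=\kappa-1>1$ and $\mu=\kappa^2/(\kappa-2)$. Then $\mu>\kappa$ and
$$(\mu-\kappa)\rho=\mu+\kappa.\tag{5}$$
Choose a rational $\zeta>0$ so small that
$$(\mu+\kappa)\zeta\le0.01,\qquad\frac{\mu\zeta}{\rho-1}\le0.01,\qquad\Lambda':=\frac{\kappa}{1/4-(\mu+\kappa)^2\zeta^2}<\Lambda.\tag{6}$$
Note that $\Lambda'>8$. Set $\eta=\kappa\zeta/4$. These constants depend only on $\Lambda$.

Let $u=1/(100v_m)$, $\omega_j=uv_j$ and $S^*=uv^*$. Thus $\omega_m=0.01$, $\sum_j\omega_j\le0.03$ and $u\le S^*\le0.01$.

Let $\ell$ be the least nonnegative even integer with $\zeta\rho^{-\ell}\le u/8$, and set $T=m+\ell+2$. Then $\ell=O(1+\log v_m)$. For $0\le i\le\ell$, define
$$h_i=\zeta\rho^{i-\ell},\qquad\pi_i=\tfrac12+\mu h_i,\qquad y_i=m+0.55+\sum_{s<i}(1-\pi_s).$$
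Finally, let
$$\varphi(S)=\max\{0,\ h_0-|S-S^*|/2\}.$$
This function equals $h_0$ at $S^*$ and vanishes when $|S-S^*|\ge u/4$. In particular, it vanishes at $0$, at $0.03$, and at every multiple of $u$ other than $S^*$.

**Step 2: The instance.** Prescribe $P$ on disjoint windows:
$$\begin{aligned}
P(D)&=\omega_j&&\text{for }D\in[j-1.03,\ j-1]\cap[0,\infty),\quad1\le j\le m,\\
P(m-S)&=0.45-S-\varphi(S)&&\text{for }S\in[0,0.03],\\
P(y_i+z)&=\pi_i+\kappa z&&\text{for }|z|\le h_i,\quad0\le i\le\ell.
\end{aligned}$$
Let $g=\ln\frac{P}{1-P}$ on the windows. Interpolate $g$ linearly between consecutive windows, and keep it constant after the last one. Set $P=\sigma\circ g$ everywhere.

We check that $g$ is non-decreasing and $\Lambda'$-Lipschitz, using $g'=P'/(P(1-P))$.

- On the first $m$ windows, $g$ is constant. Between two of them, it rises by less than $1$ over length $0.97$, by (4).
- On $[m-1,m-0.03]$, $P$ rises from $0.01$ to $0.42$. So $g$ rises by less than $4.3$ over length $0.97$.
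- On $[m-0.03,m]$, $P$ has slopes in $[1/2,3/2]$ and values in $[0.42,0.45]$. So $0<g'<6.2$.
- On $[m,y_0-h_0]$, $P$ rises from $0.45$ to a value in $[0.5,0.51]$. So $g$ rises by less than $0.25$ over length at least $0.54$.
- On the last $\ell+1$ windows, $P'=\kappa$ and $0\le P-\frac12\le(\mu+\kappa)\zeta$. So $0<g'\le\Lambda'$. Between these windows $g$ is constant, since (5) gives $\pi_i+\kappa h_i=\pi_{i+1}-\kappa h_{i+1}$.

Let $\gamma=1$, and define the non-decreasing, $1$-Lipschitz function
$$r(p)=\begin{cases}0&p\le0.1,\\p-0.1&0.1\le p\le0.4,\\0.3&0.4\le p\le\pi_\ell,\\0.3+p-\pi_\ell&p\ge\pi_\ell.\end{cases}$$
We first analyze the dynamics $p_t=x_tP(D_t)$ for binary strategies. Step 4 supplies the accuracy function.

**Step 3: Revenue of every binary strategy.** By induction, each round $t\le m$ has $D_t\in[t-1.03,t-1]$ and $p_t=x_t\omega_t$. These rounds earn nothing, and
$$D_{m+1}=m-S,\qquad\text{where }S=\sum_{j\le m}x_j\omega_j.$$
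Let $U_0=0.3(\ell+2)$.

Suppose first that $x_t=1$ for all $t>m$. Round $m+1$ earns $0.3$ and leads to $D_{m+2}=y_0+\varphi(S)$. For $i<\ell$ and $|z|\le h_i$, a full response takes $y_i+z$ to $y_{i+1}-\rho z$. Hence
$$D_{m+2+i}=y_i+(-\rho)^i\varphi(S)\qquad(0\le i\le\ell).$$
For $i<\ell$, the proportion lies in $[1/2,\pi_\ell]$ and earns $0.3$. Since $\ell$ is even, the last round earns $0.3+\kappa\rho^\ell\varphi(S)$. Total revenue is therefore $U_0+\kappa\zeta$ if $S=S^*$, and $U_0$ otherwise.

Suppose instead that $\nu\ge1$ of the last $\ell+2$ actions are zero. Either action in round $m+1$ gives $D_{m+2}\ge y_0$, so $P\ge1/2$ from then on. Each later round adds at most $1/2$ to the data under action $1$, and exactly $1$ under action $0$. Also, $D_{m+2}\le m+0.56$ if $x_{m+1}=1$, and $D_{m+2}\le m+1$ otherwise. Consequently,
$$D_{m+2+i}\le m+0.56+\frac{i+\nu}2.$$
By (6), $y_\ell\ge m+0.54+\ell/2$. A round earns more than $0.3$ only if its data exceed $y_\ell$, which requires $i+\nu\ge\ell$. At most $\nu+1$ rounds qualify, and each earns at most $0.3+\kappa\zeta$. Since $\kappa\zeta\le0.01$, total revenue is at most
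$$U_0-0.3\nu+(\nu+1)\kappa\zeta<U_0.$$

We conclude:

> (∗) If some subset of the $v_j$ sums to $v^*$, the optimal revenue is $U_0+4\eta$. Every strategy with revenue above $U_0$ satisfies $\sum_{j\le m}x_jv_j=v^*$.

**Step 4: A differentiable accuracy function.** For $\xi>0$, let
$$\hat g(D)=\xi D+\frac1\xi\int_D^{D+\xi}g(y)\,dy.$$
Then $\hat g$ is continuously differentiable and $\xi\le\hat g'\le\Lambda'+\xi$. On $[0,T]$, we have $|\hat g-g|\le(T+\Lambda)\xi$.

Run any binary strategy under both $g$ and $\hat g$. Let $E_t$ be the sum of the absolute differences between the two proportions through round $t$. The data in round $t$ differ by at most $E_{t-1}$, so
$$E_t\le(1+\Lambda)E_{t-1}+(T+\Lambda)\xi.$$
The two revenues therefore differ by at most $T(1+\Lambda)^T(T+\Lambda)\xi$. Choose $\xi$ to be the largest power of $1/2$ for which this bound is at most $\eta$ and $\xi\le\min\{u/4,\Lambda-\Lambda'\}$. It has polynomially many bits.

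Set
$$w^s=\tfrac12,\qquad\beta=2\lceil\log_2(1/\omega_1)\rceil+2,\qquad a=\tfrac12+\hat g/\beta.$$
On $[0,T]$, we have $|\hat g|\le\ln(1/\omega_1)+1\le\beta/2$, so $a$ takes values in $[0,1]$. Moreover, $a'>0$, $\beta L_a\le\Lambda$, $Q(D,0)=0$ and $Q(D,1)=\sigma(\hat g(D))$.

Suppose the target is attainable. An $\eta$-optimal strategy for this instance has revenue at least $U_0+4\eta-3\eta>U_0$ under $g$. By (∗), it reveals a subset with sum $v^*$.

**Step 5: NP-hardness.** Subset Sum is NP-hard [7]. Its input consists of positive integers $s_1,\dots,s_n$ and a target $1\le s^*\le\sum_is_i$.

Let $J=\lceil\log_2\sum_is_i\rceil$ and $B=J+2$. Let $v_1,\dots,v_m$ be the sorted list of the numbers $Bs_i$ and the *fillers* $2^jB+1$ for $0\le j\le J$. Set $v^*=Bs^*$.

The largest entry is $v_m=2^JB+1$. The entries sum to at most
$$2^JB+(2^{J+1}-1)B+J+1<3v_m.$$
Each entry $v<v_m$ has a filler in $(v,2v]$. Thus (4) holds.

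There are fewer than $B$ fillers, and each is $1$ modulo $B$. A subset with sum $v^*$ therefore contains none of them, so the two Subset Sum instances are equivalent.

The horizon and the bit lengths of all parameters are polynomial in the input size. The integral defining $\hat g$ is a sum of polynomially many elementary expressions, and it can be evaluated to any precision in polynomial time. Checking the first $m$ actions of an $\eta$-optimal strategy now decides Subset Sum. This proves Part 1.

**Step 6: The black-box bound.** Take $v_j=2^{j-1}$, and draw $v^*$ uniformly from $\{1,\dots,2^{m-1}\}$. Condition (4) holds, every target is attainable, and $T=\Theta(m)$.

Only $a$ depends on the target. Let $a_0$ be the function constructed with $\varphi\equiv0$. Then $a=a_0$ outside the open interval of radius $u/2$ around $m-uv^*$. These intervals are disjoint for distinct targets.

Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on $a_0$. Its queries meet the intervals of at most $q$ targets. On every other target it gives the same output, which encodes at most one of them. Its success probability is thus at most $(q+1)/2^{m-1}$. Averaging over its random choices proves Part 2. ∎

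## C Proofs Omitted from Section 5

### C.1 Proofs Omitted from Subsection 5.1

**Proof of Lemma 5.1.** For Part 1, $D_t(\mathbf q)\ge D_t(\mathbf p)$. Hence $q_t\le p_t\le P(D_t(\mathbf q))$, and $\mathbf q$ is a plan. The revenue bound follows because $r$ is Lipschitz. The welfare bound follows by summing
$$q_t\big(a(D_t(\mathbf q))-w^s\big)\ge q_t\big(a(D_t(\mathbf p))-w^s\big)\ge p_t\big(a(D_t(\mathbf p))-w^s\big)-(p_t-q_t).$$

For Part 2, we choose the actions in order so that $p_t-\delta\le p_t(\mathbf x)\le p_t$. If this holds before round $t$, then $D_t(\mathbf x)\ge D_t(\mathbf p)$, so
$$Q(D_t(\mathbf x),0)=0\le p_t\le Q(D_t(\mathbf x),1).$$
The function $Q(D_t(\mathbf x),\cdot)$ is non-decreasing and $(1+\beta/4)$-Lipschitz. Bisect until the bracket has length at most $\delta/(1+\beta/4)$, and take its lower endpoint as $x_t$. Part 1 gives both guarantees. ∎

### C.2 Proofs Omitted from Subsection 5.2

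Recall that $r(0)=0$ and $L_r=1$, so $0\le r\le1$.

**Proof of Theorem 5.2.** Solve (2) by Lemma 5.4, round the solution by Lemma 5.3, and apply Lemma 5.1(2). The total loss is at most $(5+4+1)\delta G\le\varepsilon G$. Adding the three running times gives the stated bound. ∎

The rounding step uses the following form of pipage rounding [1].

**Lemma C.1.** *For $t=1,\dots,H$, let $\bar p_t$ lie in a closed interval $Z_t$ of length at most $\Delta$, and let $f_t$ be affine and non-decreasing on $Z_t$. In time $O(H)$, one can choose an endpoint $z_t$ of each $Z_t$ such that*
$$\sum_tf_t(z_t)\ge\sum_tf_t(\bar p_t),\qquad\sum_{s\le t}z_s\le\sum_{s\le t}\bar p_s+\Delta\quad\text{for all }t.$$

**Proof of Lemma C.1.** Start with $z_t=\bar p_t$, and scan the coordinates in order. Whenever two scanned coordinates are interior to their intervals, move them by equal and opposite amounts until one reaches an endpoint. The objective is affine along this move, so we can choose a direction in which it does not decrease. At the end, move the remaining interior coordinate, if any, to its upper endpoint.

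Just after coordinate $t$ is processed, the first $t$ coordinates have their original sum, and at most one of them is interior. Only that coordinate among them can change later, and its net change is at most $\Delta$. ∎

**Proof of Lemma 5.3.** We first record some consequences of the parameter choices. We have $k-1\le\delta G$ and $b\delta\le\delta G$. If $k\ge2$, then $b=N$, and every cap has a single piece. Each $R_I$ is piecewise linear, with values in $[0,1]$ and slopes in $[0,\delta]$. At each vertex $i$ of its graph, it equals $r(i\delta)$.

If $H_0<T$, then $\gamma^{H_0}\le\delta$. Since $H_0-H\le k-1$, in all cases
$$\sum_{t=H+1}^T\gamma^{t-1}\le k-1+\delta G\le2\delta G.\tag{7}$$
Let $B_j$ denote block $j$. Then
$$\sum_j\sum_{t\in B_j}\big(\gamma^{(j-1)k}-\gamma^{t-1}\big)\le(k-1)\sum_j\big(\gamma^{(j-1)k}-\gamma^{jk}\big)\le\delta G.\tag{8}$$
In particular, $\sum_jk\gamma^{(j-1)k}\le2G$.

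*Upper bound.* Fix a plan $\mathbf p$, and let $q_t=\lfloor p_t\rfloor_\delta$. By Lemma 5.1, $\mathbf q$ is a plan and $U(\mathbf q)\ge U(\mathbf p)-\delta G$. Let $\bar q_j$ be the average of $q_t$ over $B_j$, and set $i_j=\lfloor N\bar q_j\rfloor$.

Since $\delta i_j\le\bar q_j$, induction shows that $k\delta n_j$ is at least the data of $\mathbf q$ at the start of $B_j$. Every $t\in B_j$ therefore has $D_t(\mathbf q)\le k\delta n_j+k-1$. As $Nq_t$ is an integer, it follows that $Nq_t\le c(n_j)$.

The integers $Nq_t$ for $t\in B_j$ lie in one piece $I_j$, because either the block has one round or the cap has one piece. This piece also contains $i_j$, so we have a feasible solution of (2). By Jensen's inequality,
$$\sum_{t\in B_j}\gamma^{t-1}r(q_t)\le k\gamma^{(j-1)k}R_{I_j}(N\bar q_j)\le k\gamma^{(j-1)k}\big(R_{I_j}(i_j)+\delta\big).$$
Summing over blocks and using (7) gives $U(\mathbf q)\le V+4\delta G$. Hence $U(\mathbf p)\le V+5\delta G$.

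*Rounding.* Take an optimal solution of (2). For each block $j$, let $i^-\le i_j\le i^+$ be the nearest vertices of $R_{I_j}$ on either side of $i_j$. They coincide if $i_j$ is a vertex. For $t\in B_j$, set
$$\bar p_t=\delta i_j,\qquad Z_t=[\delta i^-,\delta i^+],\qquad f_t(z)=\gamma^{t-1}R_{I_j}(Nz).$$
Apply Lemma C.1 with $\Delta=b\delta$. Together with (8), it gives numbers $z_t$ such that
$$\sum_{t\le H}\gamma^{t-1}r(z_t)\ge V-\delta G,\qquad\sum_{s\le t}z_s\le\sum_{s\le t}\bar p_s+b\delta.\tag{9}$$
By the definition of the cap,
$$z_t\le P(k\delta n_j+k-1)\qquad\text{for }t\in B_j.\tag{10}$$

*Restoring feasibility.* Let $h=b\delta+k-1$. If $\sum_{t\le H}z_t<h$, take $\mathbf p=\mathbf 0$. Otherwise, let $\tau$ be the first round with $\sum_{s\le\tau}z_s\ge h$, and define
$$p_t=\begin{cases}z_t&\text{if }\tau<t\le H,\\ \sum_{s\le\tau}z_s-h&\text{if }t=\tau\text{ and }k=1,\\0&\text{otherwise.}\end{cases}$$
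Then $0\le p_t\le z_t$ for $t\le H$. The total amount removed is at most $h\le\delta G$ if $k=1$. If $k\ge2$, it is at most $h+1\le b\delta+2(k-1)\le3\delta G$. By (9), $U(\mathbf p)\ge V-4\delta G$.

It remains to check that $\mathbf p$ is a plan. Rounds with $p_t=0$ are feasible. For $t>\tau$ in block $j$, we have $\sum_{s<t}p_s\le\sum_{s<t}z_s-h$. Thus (9) gives
$$D_t(\mathbf p)\ge\sum_{s<t}(1-\bar p_s)+h-b\delta\ge k\delta n_j+k-1,$$
and (10) gives feasibility. If $k=1$, then $D_\tau(\mathbf p)=\tau-1\ge\delta n_\tau$, so (10) also covers round $\tau$.

Finding the vertices takes $O(MN)$ time, and the remaining steps take $O(T)$. ∎

**Proof of Lemma 5.4.** We use the following consequence of the SMAWK algorithm [2], stated in [3, Lemma 3.2]. Given an arbitrary sequence $(\alpha_i)$ and a concave sequence $(\alpha'_i)$, all values $\max_i(\alpha'_i+\alpha_{s-i})$ can be computed in time linear in the sum of their lengths.

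For $\gamma<1$,
$$G=\frac{1-\gamma^T}{1-\gamma}\ge(1-e^{-1})\min\Big\{T,\frac1{1-\gamma}\Big\}.$$
Hence $H_0=O(G\log N)$, which also holds for $\gamma=1$. Since $k\ge\max\{1,\delta G/2\}$, we obtain
$$M=O(\min\{G,N\}\log N)=O(b\log N).$$

Computing all caps takes $O(MN)$ time. Each of the at most $N$ cap values has $O(N/b)$ pieces, of total size $O(N)$. The upper hull of sorted points can be found in linear time [4], so all envelopes take $O(N^2)$ time.

Set $V_{M+1}\equiv0$. For $j=M,\dots,1$ and $0\le n\le(j-1)N$, compute
$$V_j(n)=\max_{I\text{ a piece of }c(n)}\ \max_{i\in I}\Big[k\gamma^{(j-1)k}R_I(i)+V_{j+1}(n+N-i)\Big].$$
Then $V=V_1(0)$.

Since $c(\cdot)$ is non-decreasing, the states with a given cap $c$ form an interval $J_c$. Fix a piece $I$ of $c$. The inner maxima for all $n\in J_c$ are entries of one convolution. Its inputs are a concave sequence of length $|I|$ and a segment of $V_{j+1}$ of length $|J_c|+|I|-1$, so it costs $O(|J_c|+|I|)$.

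One block therefore costs
$$\sum_cO\big(|J_c|N/b+N\big)=O(MN^2/b+N^2)=O(N^2\log N).$$
Multiplying by $M$ gives the stated bound. An optimal solution is recovered from the tables in $O(N)$ time per block. ∎

### C.3 Proofs Omitted from Subsection 5.3

**Proof of Theorem 5.5.** Let $N=\lceil3/\varepsilon\rceil$ and $\delta=1/N$. For a plan $\mathbf q$ with entries in $\delta\mathbb Z$, define its score as
$$E(\mathbf q)=\sum_t\big\lfloor q_t\big(a(D_t(\mathbf q))-w^s\big)\big\rfloor_\delta.$$
Then
$$E(\mathbf q)\le W(\mathbf q)-Tw^s\le E(\mathbf q)+\delta T.\tag{11}$$
We maximize revenue over all such plans subject to $E(\mathbf q)\ge W_0-Tw^s-2\delta T$.

A dynamic program solves this problem exactly. Its state consists of the round, the data in $\delta\mathbb Z\cap[0,T]$, and the partial score in $\delta\mathbb Z\cap[-T,T]$. For each state, it stores the greatest revenue of a feasible prefix reaching that state. There are $O(T^3N^2)$ states and at most $N$ transitions from each, so the time is $O(T^3N^3)$.

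Let $\mathbf x'$ be any strategy with $W(\mathbf x')\ge W_0$, and round its proportions down to multiples of $\delta$. By Lemma 5.1(1), the result is a plan with revenue at least $U(\mathbf x')-\delta L_rG$ and welfare at least $W_0-\delta T$. By (11), it meets the score constraint.

The dynamic program therefore returns a plan with revenue at least $U(\mathbf x')-\delta L_rG$. By (11), that plan has welfare at least $W_0-2\delta T$. Lemma 5.1(2) converts it into a strategy $\mathbf x$ with
$$U(\mathbf x)\ge U(\mathbf x')-2\delta L_rG,\qquad W(\mathbf x)\ge W_0-3\delta T.$$
Since $3\delta\le\varepsilon$, both guarantees follow. ∎
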